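# A Short Proof of Submodularity for Persistent Diffusion in Evolving Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gayraud, Pitoura and Tsaparas showed that the expected spread of a diffusion on a sequence of graphs is monotone and submodular in two models: the persistent Independent Cascade model with time-independent probabilities, and the persistent Linear Threshold model. Their argument reduces the diffusion to reachability in a random layered graph. For the threshold model it relies on an equivalence between two random processes, the details of which they omit. We give complete proofs of both theorems, with initiators allowed at arbitrary times, that need neither the layered graph nor the equivalence. Each proof is one equation and an induction on time. Short arguments also recover the other entries in their classification of evolving models.

**Keywords:** Diffusion Maximization; Evolving Networks; Submodularity

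## 1. INTRODUCTION

In diffusion maximization we choose a few initiators in a network so that as many nodes as possible adopt an item. The standard guarantee for the greedy algorithm [10] requires the expected number of adopters to be monotone and submodular. Kempe et al. [8] established these properties for the Independent Cascade (IC) and Linear Threshold (LT) models on a static graph.

Gayraud et al. [6] considered graphs that change during the diffusion. They defined a *transient* and a *persistent* version of each model. Their two theorems state that monotonicity and submodularity survive in the persistent IC model with fixed probabilities, and in the persistent LT model.

Their route to the LT theorem has three stages. It introduces a second random process, in which each node selects at most one "live" incoming edge. It argues, by induction on conditional distributions, that this process activates nodes with the same law as the threshold process. It also expresses the second process as reachability in an expanded graph with one layer per time-step.

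All three stages can be dropped. We look at a single node and at the probability that it is still inactive at a given time. Our contributions are as follows.

- For the persistent IC model with fixed probabilities, we observe that once the coins are tossed, the indicator of inactivity is a *product* of earlier such indicators (Theorem 1). This removes the expanded graph.
- For the persistent LT model, we delete the edges leaving the node. Up to a factor that accounts for the node being an initiator, its probability of inactivity is then an *average* of earlier such probabilities and the constant 1 (Theorem 2). The theorem follows because one elementary class of set functions is closed under products and averages. This is the main simplification.
- For completeness, we verify the remaining properties reported in [6]. A single three-node example gives all the negative results for IC.

Section 2 discusses earlier work, and Sections 3 and 4 fix the definitions. Section 5 contains the proofs, and Section 6 concludes.

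## 2. RELATED WORK

**Live edges:** The models and results treated here are those of Gayraud et al. [6], whose proofs adapt the live-edge method of Kempe et al. [8]. From [8] we keep the idea of tossing the IC coins in advance, and the use of averages of coverage functions. Looking backwards from one target node is also the basis of reverse reachable sets [1].

**Recursions for the LT model:** The work closest to our proof of Theorem 2 is that of Venkatramanan and Kumar [11]. For static graphs, their Lemma 3.1 expresses the activation probability of a node through those of its neighbors in the graph with that node removed. Our equation (3) is a version of this recursion for evolving graphs, and the deletion idea should be credited to them. To reach submodularity, they expand the recursion into sums over acyclic paths and prove a series of lemmas about these sums. We instead write the initiators into the recursion as a factor, so that the induction closes immediately and no paths appear. Related formulas are used for computing the spread in [4, 7].

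**General thresholds:** Mossel and Roch [9] proved submodularity for monotone submodular activation functions by coupling four processes. Chen [2] recently obtained the higher-order analogue conjectured in [3], using a signed form of the live-edge equivalence and decision trees. These theorems allow more general activation rules, concern the final active set on a static graph, and have considerably longer proofs. We do not use them.

**Blocking:** Our IC counterexample uses the premature activation effect identified in [6]. Erkol et al. [5] give a similarly small example for the temporal SIR model.

## 3. PRELIMINARIES

**Evolving graphs:** We are given directed graphs $G^t=(V,E^t)$, $t=1,\dots,n$, on a finite node set $V$. Let $V_T=\{v^t : v\in V,\ 0\le t<n\}$. An *initiator set* is any $\mathcal I\subseteq V_T$, where $v^t\in\mathcal I$ means that $v$ is made active at time $t$ if it is not active already.

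Let $A^t$ be the set of nodes active at time $t$, so $A^0=\{v: v^0\in\mathcal I\}$. As in Section 3 of [6], one diffusion step takes place per graph: in step $t$, the nodes of $A^{t-1}$ act over the edges of $G^t$. Then $A^t$ consists of $A^{t-1}$, the nodes activated in this step, and the initiators for time $t$.

**Contacts:** The active nodes that $v$ has met by time $t$ form the set
$$C_v^t=\{u : (u,v)\in E^s \text{ and } u\in A^{s-1}\text{ for some } 1\le s\le t\}.$$
For fixed $v$ and $t$ we use the following notation, none of which depends on $\mathcal I$ or on chance:

- $J=\{v^s\in V_T: s\le t\}$;
- $P=\{u:(u,v)\in E^1\cup\dots\cup E^t\}$, which is empty for $t=0$;
- for $u\in P$, $\ell(u)$ is the largest $s<t$ with $(u,v)\in E^{s+1}$.

Active nodes stay active, so only the last appearance of an edge matters:
$$C_v^t=\{u\in P : u\in A^{\ell(u)}\}. \tag{1}$$

**Miss functions:** For $R\subseteq V_T$, let $\chi_R(\mathcal I)$ be 1 if $\mathcal I\cap R=\emptyset$ and 0 otherwise. A *miss function* is a convex combination of functions $\chi_R$. The constant $1=\chi_\emptyset$ is an example. We need two standard facts.

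- **(a)** *Convex combinations and products of miss functions are miss functions.* For products, expand and use $\chi_R\,\chi_{R'}=\chi_{R\cup R'}$.
- **(b)** *If $q$ is a miss function, then $1-q$ is monotone and submodular.* Indeed, adding $x$ to $\mathcal I$ raises $1-\chi_R$ by $\mathbf 1[x\in R]\,\chi_R(\mathcal I)$, which is nonnegative and nonincreasing in $\mathcal I$.

## 4. PROBLEM DEFINITION

The *spread* of an initiator set is $\sigma(\mathcal I)=\mathbb E|A^n|$. It is *monotone* if every marginal gain $\sigma(\mathcal I\cup\{x\})-\sigma(\mathcal I)$ is nonnegative. It is *submodular* if, for $x\notin\mathcal I$, this gain does not increase when $\mathcal I$ grows. A model is *timing-insensitive* if moving all initiators to time 0 never lowers the spread.

Define
$$q_{v,t}(\mathcal I)=\Pr[v\notin A^t].$$
Then $\sigma=\sum_{v\in V}(1-q_{v,n})$. By (b), to prove that $\sigma$ is monotone and submodular, **it suffices to show that every $q_{v,t}$ is a miss function.**

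## 5. EVOLVING MODELS

We number Theorems 1–2 and Lemmas 1–3 as in [6]. The proofs of the theorems do not use the lemmas.

### 5.1 Evolving IC Model

An attempt by $u$ to activate $v$ in step $t$ succeeds with probability $p^t_{uv}$, independently of all other attempts. The two variants differ in when attempts are made.

#### 5.1.1 Transient EIC Model

In this model (tEIC), a node that becomes active at time $t$ tries its inactive out-neighbors in $G^{t+1}$, and makes no later attempts.

**LEMMA 1.** *In general, $\sigma_{\rm tEIC}$ is neither monotone nor submodular, and the model is timing-sensitive.*

PROOF. Take three nodes with $E^1=\{(x,y),(y,z)\}$ and $E^2=\{(y,z)\}$. Let $p^1_{yz}=1/2$, and let the other probabilities be 1. If $y$ becomes active at time 1, it activates $z$ surely. If it is active at time 0, its only attempt succeeds with probability $1/2$. Thus $\sigma(\{x^0\})=3$ and $\sigma(\{x^0,y^0\})=5/2$, so monotonicity fails.

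Adding $z^0$ to these two sets gains $0$ and $1/2$ respectively, so submodularity fails. Finally, $\sigma(\{y^1\})=2>3/2=\sigma(\{y^0\})$. □

#### 5.1.2 Persistent EIC Model

In this model (pEIC), an active node $u$ tries an inactive node $v$ once, in the first step after its own activation in which the edge $(u,v)$ is present. The probabilities are *fixed* if $p^t_{uv}=p_{uv}$ for all $t$.

**THEOREM 1.** *For every graph sequence with fixed probabilities, $\sigma_{\rm pEIC}$ is monotone and submodular on the subsets of $V_T$.*

PROOF. Each edge is tried at most once, with a probability that does not depend on the time. So we may toss one coin per edge in advance. Fix the outcomes, and let $z_{v,t}(\mathcal I)=\mathbf 1[v\notin A^t]$.

Node $v$ is inactive at time $t$ exactly when $\mathcal I$ misses $J$ and no $u\in C_v^t$ has a successful coin on $(u,v)$. By (1),
$$z_{v,t}=\chi_J\prod_{u\in P:\ (u,v)\text{ successful}} z_{u,\ell(u)}. \tag{2}$$
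The product is empty for $t=0$, and $\ell(u)<t$ otherwise. By (a) and induction on $t$, every $z_{v,t}$ is a miss function. Hence so is $q_{v,t}$, its average over the coins. □

The restriction to fixed probabilities cannot be removed.

**LEMMA 2.** *With time-varying probabilities, $\sigma_{\rm pEIC}$ is in general neither monotone nor submodular, and the model is timing-sensitive.*

PROOF. In the example of Lemma 1, pEIC makes exactly the same attempts as tEIC. □

### 5.2 Evolving LT Model

Every edge $(u,v)\in E^1\cup\dots\cup E^n$ has a time-independent weight $b_{uv}\ge0$, and $\sum_u b_{uv}\le1$ for every $v$. The thresholds $\theta_v$ are drawn once, independently and uniformly from $(0,1]$. Node $v$ is activated in step $t$ if the weight $W_v^t$ that it perceives is at least $\theta_v$.

#### 5.2.1 Transient ELT Model

In this model (tELT), $W_v^t$ is the sum of $b_{uv}$ over those $u\in A^{t-1}$ with $(u,v)\in E^t$.

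**LEMMA 3.** *In general, $\sigma_{\rm tELT}$ is not submodular.*

PROOF. We use the example of [6]. Let $E^1=\{(x,v)\}$ and $E^2=\{(y,v),(z,v)\}$, with all weights $1/3$. For $\mathcal I\subseteq\{x^0,y^0,z^0\}$,
$$\sigma(\mathcal I)=|\mathcal I|+\tfrac13\max\bigl(|\mathcal I\cap\{x^0\}|,\ |\mathcal I\cap\{y^0,z^0\}|\bigr).$$
The gain of $z^0$ is $1$ at $\{x^0\}$ and $4/3$ at $\{x^0,y^0\}$. □

#### 5.2.2 Persistent ELT Model

In this model (pELT), weight accumulates over all past contacts: $W_v^t=\sum_{u\in C_v^t}b_{uv}$.

**THEOREM 2.** *For every instance of the persistent ELT model, $\sigma_{\rm pELT}$ is monotone and submodular on the subsets of $V_T$.*

PROOF. We show that $q_{v,t}$ is a miss function by induction on $t$, for all instances simultaneously. For $t=0$ it equals $\chi_J$. Let $t\ge1$.

The edges leaving $v$ have no effect until $v$ is active, so deleting them from all the graphs does not change $q_{v,t}$. We may therefore assume that there are none. Then $\theta_v$ affects no other node, so $W_v^t$ is independent of $\theta_v$.

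Since $W_v^s$ is nondecreasing in $s$, node $v$ is inactive at time $t$ exactly when $\mathcal I$ misses $J$ and $W_v^t<\theta_v$. As $\theta_v$ is uniform and $0\le W_v^t\le1$, the latter event has probability $1-\mathbb E W_v^t$. By (1), $\mathbb E W_v^t=\sum_{u\in P}b_{uv}\,(1-q_{u,\ell(u)})$. Therefore
$$q_{v,t}=\chi_J\cdot\Bigl[\Bigl(1-\sum_{u\in P}b_{uv}\Bigr)+\sum_{u\in P}b_{uv}\,q_{u,\ell(u)}\Bigr]. \tag{3}$$
The bracket is a convex combination of the constant 1 and the functions $q_{u,\ell(u)}$. These are miss functions by induction, because $\ell(u)<t$. By (a), so is $q_{v,t}$. □

### 5.3 Summary of Model Properties

The remaining claims of the classification in [6] follow from one observation.

**LEMMA 4.** *The models tELT, pELT, and pEIC with fixed probabilities are monotone and timing-insensitive.*

PROOF. Fix the thresholds or the coins. Let $\mathcal I'$ be obtained from $\mathcal I$ by adding initiators or by moving initiators to earlier times. In each model, the condition for activating $v$ in step $t$ is that $W_v^t\ge\theta_v$, or that some $u\in C_v^t$ has a successful coin on $(u,v)$. This condition is preserved when $A^0,\dots,A^{t-1}$ are enlarged. Hence $A^t(\mathcal I)\subseteq A^t(\mathcal I')$ by induction on $t$. Take $t=n$ and average. □

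**Table 1: The classification of [6], with the location of each proof. A negative entry means that the property fails on some instance.**

| Model | Timing-insensitive | Monotone | Submodular |
|---|---|---|---|
| tEIC | no (Lemma 1) | no (Lemma 1) | no (Lemma 1) |
| pEIC, fixed probabilities | yes (Lemma 4) | yes (Theorem 1) | yes (Theorem 1) |
| pEIC, general | no (Lemma 2) | no (Lemma 2) | no (Lemma 2) |
| tELT | yes (Lemma 4) | yes (Lemma 4) | no (Lemma 3) |
| pELT | yes (Lemma 4) | yes (Theorem 2) | yes (Theorem 2) |

## 6. DISCUSSION AND CONCLUSIONS

We derived both theorems of [6] from the closure of miss functions under products and averages. For IC, the saving is the layered construction and the proof that it simulates the diffusion. For LT, we work directly with the thresholds, and the only probabilistic tools are linearity of expectation and the identity $\Pr[\theta>W]=1-\mathbb EW$ for a uniform $\theta$ independent of $W\in[0,1]$.

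The live-edge equivalence describes the joint law of all the active nodes, which our argument does not address. The expected spread depends only on the probabilities for individual nodes, and this is why the equivalence can be avoided.

The proof also shows where persistence is needed. In tELT, a node compares its threshold with the *maximum* of the weights perceived in separate steps. Persistence makes these weights nondecreasing, so the maximum is a single sum, and its expectation gives (3).
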